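\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\uW}{\underline{W}}
\newcommand{\uY}{\underline{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{\textbf{Aggregate Shocks without Overlap: $\log\log N$ Periods Are Necessary and Sufficient for Doubly Robust Panel Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
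\maketitle

\begin{abstract}
\noindent Arkhangelsky and Imbens identify causal effects in panels by comparing units that share a sufficient statistic for the treatment assignment. In their leading example, units differ in their exposure to $p$ observed aggregate shocks. If the shocks are continuously distributed, the statistic reveals the whole treatment path and no such comparison exists. We determine what can still be learned from $N$ units and $T$ periods. A constant effect is not point identified for any $T$, but the largest width of its identified set is $\exp(-2^{T/p+o(T)})$. The minimax mean squared error drops from $N^{-o(1)}$ to $N^{-1+o(1)}$ at $T=p\log_2\log N$. We also obtain the exact minimax variance. To first order, a unit is as informative as if its exposure were observed when the entropy of its treatment path exceeds $p\log\log N$, and it is uninformative otherwise. A doubly robust estimator with polynomial balancing constraints attains this bound.
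\end{abstract}

\noindent\textbf{Keywords}: fixed effects, aggregate shocks, overlap, double robustness, partial identification, minimax risk.

\section{Introduction}

Many treatments studied with panel data respond to aggregate shocks, such as commodity prices, to which some units are more exposed than others. Exposure is rarely observed and is often related to outcomes. Arkhangelsky and Imbens (2022) model the binary treatment of unit $i=1,\dots,N$ in period $t=1,\dots,T$ as
\begin{equation}\label{eq:intro}
W_{it}=\mathbf 1\{\theta_t+\alpha_1(U_i)+\alpha_2(U_i)^\top\psi_t+\nu_{it}>0\},
\end{equation}
where $\psi_t\in\mathbb R^p$ is an observed shock, $U_i$ is an unobserved confounder, and the $\nu_{it}$ are independent logistic errors. The statistic $S_i=(\sum_tW_{it},\sum_t\psi_tW_{it})$ is sufficient for $U_i$, so units with the same $S_i$ and different treatment paths are comparable. From such comparisons they build weights that are valid if either (\ref{eq:intro}) or a two-way fixed effect model for the outcomes holds.

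When the shocks are continuously distributed, there are no such pairs of units. The $2^T$ subset sums of the shocks are all distinct, so conditioning on $S_i$ fixes every treatment. We ask what the assignment model is worth in this case, and how long the panel must be for it to be useful.

Our first contribution concerns identification. The assignment model does not point identify any convex combination of treatment effects. However, with bounded exposures and bounded baseline means, there are doubly robust weights whose bias is doubly exponentially small in $T$. We prove a matching lower bound. The largest width $\Delta_T$ of the identified set for a constant effect satisfies
\begin{equation}\label{eq:intro2}
\log_2\log(1/\Delta_T)=T/p+O(\sqrt T).
\end{equation}

Our second contribution concerns estimation. Below $T=p\log_2\log N$ periods no estimator converges at a polynomial rate. Above this threshold the rate is nearly parametric. Let $H_i$ be the entropy of the treatment path of unit $i$ given $U_i$, let $v_i$ be the time average of $\Var(W_{it}|U_i)$, and let $\sigma^2$ bound the outcome variance. We show that the minimax mean squared error $\cR^\star$ over all estimators satisfies
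\begin{equation}\label{eq:intro3}
\frac{\sigma^2}{NT\,\cR^\star}=\E\bigl[v_i\,\mathbf 1\{H_i>p\log\log N\}\bigr]+o_p(1).
\end{equation}
Without the indicator, this is the bound for a researcher who observes the exposures. Thus a multiple of $\log\log N$ periods removes the entire first-order cost of not observing them. The bound is attained by the quadratic program of Arkhangelsky and Imbens, once it is made to balance polynomials in $S_i$ of degree $T^2\log N$.

\section{Literature}

The model, the quadratic program and its dual come from Arkhangelsky and Imbens (2022). Their formal results require overlap given $S_i$, and their inference takes the confounding to lie in the span of finitely many known functions. We use neither condition. Arkhangelsky, Imbens, Lei and Luo (2024) obtain double robustness from known or estimated assignment probabilities, which in (\ref{eq:intro}) depend on $U_i$. Dano, Honor\'e and Weidner (2025) observe that two paths share the sufficient statistic of a logit model only if the regressors attached to the fixed effects satisfy a linear relation with coefficients in $\{-1,0,1\}$. We study the case in which there is no such relation.

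The closest quantitative results are for nonlinear panel models. Chernozhukov, Fern\'andez-Val, Hahn and Newey (2013) and Davezies, D'Haultf{\oe}uille and Laage (2021) give conditions under which identified sets shrink exponentially in $T$. Building on Bonhomme (2012) and Dhaene and Weidner (2023), Beyhum, Dhaene, Pakel and Weidner (2026) construct estimators with exponentially small bias, including in the logit model with random slopes. Exponential bounds call for order $\log N$ periods to make the bias negligible. Our rate is doubly exponential, and it comes with a converse and an exact constant. The estimands differ: those papers target prespecified averages, whereas we target a constant effect or a convex combination of effects. Eckles, Ignatiadis, Wager and Wu (2020) also balance a latent variable when treatment is a deterministic function of a noisy measurement of it, in their case a threshold rule.

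Our proofs borrow ideas from other fields. Exponentially close random subset sums appear in number partitioning (Karmarkar, Karp, Lueker and Odlyzko, 1986), and Impagliazzo and Naor (1996) use subset sums as hash functions. The rank argument in Lemma \ref{lem:load} is familiar from linear hashing (see Alon et al., 1999). The indicator in (\ref{eq:intro3}) resembles the all-or-nothing transition of Reeves, Xu and Zadik (2019), and we too pass from mutual information to prediction error. We count sign patterns of polynomials as in Warren (1968).

\section{Setup}

Fix $p\ge1$ and normalize the shocks so that $|\psi_t|\le1$, where $|\cdot|$ is the Euclidean norm. Given the shocks, the units are independent and identically distributed, and potential outcomes have finite second moments. The symbols $\E$ and $\pr$ condition on the shocks, and $\E_\psi$ averages over them. We observe the $T$-vectors $\uW_i$ and $\uY_i$ of treatments and outcomes.

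\begin{assumption}{\sc(Static Latent Unconfoundedness)}\label{as:unc}
$Y_{it}=Y_{it}(W_{it})$, and $\uW_i$ is independent of $\{Y_{it}(0),Y_{it}(1)\}_t$ given $U_i$.
\end{assumption}

We maintain this assumption throughout and write $\tau_{it}=Y_{it}(1)-Y_{it}(0)$. The next two assumptions are the alternative routes to identification.

\begin{assumption}{\sc(Outcome Model)}\label{as:out}
$\E[Y_{it}(0)|U_i]=\mu(U_i)+\lambda_t$.
\end{assumption}

\begin{assumption}{\sc(Assignment Model)}\label{as:des}
Let $x_t=(1,\psi_t)$ and $\alpha_i=\alpha(U_i)\in\mathbb R^{p+1}$. Given $U_i$, the $W_{it}$ are independent over $t$, with success probabilities
\[
e_t(\alpha_i)=\frac{\exp(\theta_t+\alpha_i^\top x_t)}{1+\exp(\theta_t+\alpha_i^\top x_t)}.
\]
For a constant $A\ge1$ we have $|\theta_t|\le A$ and $|\alpha_i|\le A$. Also $|\E[Y_{it}(0)|U_i]|\le1$.
\end{assumption}

Assumption \ref{as:des} places no smoothness on the baseline means and no restriction on how they change over time. Some of our results hold for every sequence of shocks. The others use the following condition.

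\begin{assumption}{\sc(Continuous Shocks and Exposures)}\label{as:cont}
(a) Each $\psi_t$ has a conditional density, given all the other shocks, that is bounded by $A$. The $\theta_t$ are nonrandom. (b) The distribution $F$ of $\alpha_i$ does not depend on $N$, $T$ or the shocks. It has a density, which is at least $1/A$ on some cube $a_0+[-1/A,1/A]^{p+1}$.
\end{assumption}

For a path $w\in\{0,1\}^T$ write
\[
S(w)=(n(w),Z(w))=\Bigl(\sum_tw_t,\ \sum_tw_t\psi_t\Bigr),\qquad \pi(w)=\pr(\uW_i=w).
\]
To discuss optimality, fix the shocks, the $\theta_t$, $F$ and a constant $\sigma>0$. Let $\cP$ be the set of distributions that satisfy Assumptions \ref{as:unc} and \ref{as:des}, have a constant effect $\tau_{it}=\tau\in[-1,1]$, and satisfy
\begin{equation}\label{eq:var}
\text{the largest eigenvalue of }\Var(\uY_i|\uW_i)\text{ is at most }\sigma^2.
\end{equation}
Let $\Delta_T$ be the supremum of $|\tau-\tau'|$ over pairs in $\cP$ that imply the same distribution of $(\uY_i,\uW_i)$. The letters $c$ and $C$ denote positive constants that depend only on $(p,A,\sigma)$ and may change between occurrences. Logarithms are natural unless a base is shown.

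\begin{prop}{\sc(No Overlap)}\label{pr:none}
Suppose Assumptions \ref{as:des} and \ref{as:cont} hold. For every $T$, with probability one, $S$ is one-to-one and $\Delta_T>0$.
\end{prop}

Because the effects in $\cP$ are constant, this rules out point identification of any convex combination of effects from the assignment model.

\section{Balancing without Overlap: An Example}

Take $T=3$, $p=1$ and $(\psi_1,\psi_2,\psi_3)=(0,1/3,1)$. No two paths share a value of $S$, so only zero weights balance all functions of $S$. Table \ref{tab:ex} gives weights $\gamma_t(w)$ that balance fewer functions. Each row sums to zero, which removes unit effects. Each column is orthogonal to $1$ and to $Z(w)$, which removes period effects and any period-specific linear function of $Z$. All treated observations have positive weight.

\begin{table}[h]
\centering
\caption{Weights on the paths with one treated period, up to scale}\label{tab:ex}
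\begin{tabular}{ccrrr}
\hline
$w$&$Z(w)$&$\pi(w)\gamma_1(w)$&$\pi(w)\gamma_2(w)$&$\pi(w)\gamma_3(w)$\\
\hline
$(1,0,0)$&$0$&$4$&$-6$&$2$\\
$(0,1,0)$&$1/3$&$-6$&$9$&$-3$\\
$(0,0,1)$&$1$&$2$&$-3$&$1$\\
\hline
\end{tabular}
\end{table}

The table is the outer product with itself of $(2,-3,1)$, a vector of divided-difference coefficients. With $T$ distinct scalar shocks, the same construction balances polynomials of degree $T-2$. Polynomials are the relevant class because, under Assumption \ref{as:des}, $\E[Y_{it}(0)|\uW_i=w]$ is an analytic function of $Z(w)$ for each value of $n(w)$.

This construction uses only $T$ of the $2^T$ paths. Counting equations suggests that with all paths one could reach a degree near $2^{T/p}$. Such a count ignores the signs and the size of the weights. The next two sections deal with both.

\section{Balancing without Overlap: The General Case}

\subsection{Algorithm}

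For an integer $K\ge1$, let $\cG_K$ be the space of functions $g:\{0,1\}^T\to\mathbb R^T$ of the form
\begin{equation}\label{eq:G}
g_t(w)=a(w)+h_{t,n(w)}(Z(w)),
\end{equation}
where $a$ is arbitrary and each $h_{t,n}$ is a polynomial of total degree at most $K$. For a distribution $q$ on paths, let $\langle\gamma,g\rangle_q=\sum_wq(w)\gamma(w)^\top g(w)$, with norm $\|\cdot\|_q$. Consider the cone of weights
\[
\Gamma(q)=\bigl\{\gamma:\ \langle\gamma,g\rangle_q=0\text{ for all }g\in\cG_K,\ \ \gamma_t(w)w_t\ge0\text{ for all }t,w\bigr\}.
\]
Let $\gamma^q$ be the projection of the identity map $w\mapsto w$ onto $\Gamma(q)$, and define
\[
J(q)=\|\gamma^q\|_q^2=\langle\gamma^q,w\rangle_q .
\]
If $J(q)>0$, then $\gamma^q/J(q)$ has the smallest norm among the $\gamma\in\Gamma(q)$ with $\langle\gamma,w\rangle_q=1$. This is the program of Arkhangelsky and Imbens, with a particular choice of functions to balance.

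Let $\hat\pi$ be the empirical distribution of the paths and let $\hat\gamma_{it}=\gamma_t^{\hat\pi}(\uW_i)$. The estimator and its target are
\[
\hat\tau=\frac{\sum_{it}\hat\gamma_{it}Y_{it}}{NJ(\hat\pi)},\qquad
\tau_{\rm cond}=\frac{\sum_{it}\hat\gamma_{it}W_{it}\,\E[\tau_{it}|\uW_i]}{NJ(\hat\pi)} .
\]
The target is a convex combination of conditional treatment effects. The estimator does not use $\theta_t$, $F$, $A$ or $\sigma$.

\subsection{Double robustness}

For suitable constants, with $C_0$ an integer depending only on $p$, define
\[
M_K=C_0T^{4p+3}K^p,\qquad \beta_K=CT^{p+1}e^{-cK/T}.
\]

\begin{theorem}\label{th:dr}
Let $T\ge4$. The following hold for every sequence of shocks.

(a) For every $q$, $16J(q)$ is at least the mass that $q$ puts outside its $M_K$ most probable paths.

(b) If (\ref{eq:var}) holds and $J(\hat\pi)>0$, then
\[
\E\bigl[(\hat\tau-\tau_{\rm cond})^2\,\big|\,\uW_1,\dots,\uW_N\bigr]\le\frac{\sigma^2+N\beta^2}{NJ(\hat\pi)},
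\]
with $\beta=0$ under Assumption \ref{as:out} and $\beta=\beta_K$ under Assumption \ref{as:des}.
\end{theorem}

Part (a) takes the place of an overlap condition. The effective sample size $NJ(\hat\pi)$ is at least one sixteenth of the number of units whose paths are not among the $M_K$ most common.

\subsection{Identification}

\begin{theorem}\label{th:id}
Suppose Assumption \ref{as:des} holds and $T\ge C$.

(a) Let $K$ be the largest integer with $M_K<2^T$. For every sequence of shocks, $J(\pi)>0$ and the weights $\gamma=\gamma^\pi/J(\pi)$ satisfy
\[
\Bigl|\E\sum_t\gamma_t(\uW_i)Y_{it}-\E\sum_t\gamma_t(\uW_i)W_{it}\tau_{it}\Bigr|\le\tfrac12\exp\bigl(-2^{T/p}/T^9\bigr).
\]
In particular, $\Delta_T\le\exp(-2^{T/p}/T^9)$.

(b) Under Assumption \ref{as:cont}, with probability at least $1-C(3/4)^T$ over the shocks,
\[
\Delta_T\ge\exp\bigl(-2^{T/p+C\sqrt T}\bigr).
\]
\end{theorem}

Together the two parts give (\ref{eq:intro2}). Part (a) allows arbitrary heterogeneity in the effects. Part (b) matches the entire distribution of the data, so it applies to every identification argument, including those that are nonlinear in the outcomes.

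\section{Estimation and Inference}

\subsection{Statistical framework}

We now let $N\to\infty$ and $T\to\infty$ with $T=o(\log N)$, and set
\[
K=\lceil T^2\log N\rceil,\qquad R=p\log\log N,\qquad T^\star=R/\log2=p\log_2\log N .
\]
For an estimator $\tilde\tau$ let $\cR(\tilde\tau)=\sup_{\cP}\E(\tilde\tau-\tau)^2$. Let $\cR^\star$ be the infimum of $\cR(\tilde\tau)$ over all estimators, including those that use the true $\theta_t$ and $F$. Both quantities are functions of the shocks. When computing $\cR(\hat\tau)$ we truncate $\hat\tau$ to $[-1,1]$, and set it to zero if $J(\hat\pi)=0$. Writing $e_t=e_t(\alpha)$, define
\begin{gather*}
H(\alpha)=-\sum_t\{e_t\log e_t+(1-e_t)\log(1-e_t)\},\qquad v(\alpha)=\frac1T\sum_te_t(1-e_t),\\
\cI=\E\bigl[v(\alpha_i)\mathbf 1\{H(\alpha_i)>R\}\bigr].
\end{gather*}

\subsection{Formal results}

\begin{theorem}\label{th:thr}
Suppose Assumption \ref{as:des} holds, and fix $\epsilon\in(0,1)$.

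(a) If $T\le(1-\epsilon)T^\star$ and Assumption \ref{as:cont} holds, then with probability approaching one $\cR^\star\ge\exp\{-(\log N)^{1-\epsilon/2}\}=N^{-o(1)}$.

(b) If $T\ge(1+\epsilon)T^\star$, then for large $N$ and every sequence of shocks $\cR(\hat\tau)\le e^{CT}/N=N^{-1+o(1)}$.
\end{theorem}

Our main result gives the exact first-order precision and describes the weights.

\begin{theorem}\label{th:main}
Suppose Assumptions \ref{as:des} and \ref{as:cont} hold and $R\le T=o(\log N)$. Then
\begin{equation}\label{eq:main}
\frac{\sigma^2}{NT\,\cR^\star}=\cI+o_p(1),\qquad\frac{\sigma^2}{NT\,\cR(\hat\tau)}=\cI+o_p(1).
\end{equation}
Moreover, in probability over the shocks and the sample,
\begin{equation}\label{eq:weights}
\frac1{NT}\sum_{it}\Bigl(\hat\gamma_{it}-\{W_{it}-e_t(\alpha_i)\}\mathbf 1\{H(\alpha_i)>R\}\Bigr)^2\to0 .
\end{equation}
\end{theorem}

Since $H(\alpha)\ge cT$, the indicator equals one for every unit once $T\ge C\log\log N$. The risk is then $(1+o_p(1))\sigma^2/\{NT\,\E v(\alpha_i)\}$. The proof shows that observing $\alpha_i$ would not improve on this to first order. By (\ref{eq:weights}), the program reproduces the infeasible overlap weights (Li, Morgan and Zaslavsky, 2018) on the units with high entropy and discards the other units.

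\begin{remark}
In the setting of Theorem \ref{th:thr}(b), allow heterogeneous effects. Suppose that the eigenvalues of $\Var(\uY_i|\uW_i)$ are bounded away from zero and that $\E[Y_{it}^4|\uW_i]$ is bounded. Then $\hat\tau-\tau_{\rm cond}$, divided by its conditional standard deviation, is asymptotically standard normal. Indeed, on the event (\ref{eq:event}) below we have $|\gamma^{\hat\pi}(w)|^2\le J(\hat\pi)/\hat\pi(w)\le e^{CT}J(\hat\pi)$. The Lyapunov ratio of fourth moments is therefore $O(T^2e^{CT}/N)=o(1)$, and the standardized bias is $O(\sqrt N\beta_K)=o(1)$.
\end{remark}

\subsection{Discussion}

The entropy threshold has an informal explanation. Ignore powers of $T$. Reducing the bias to $N^{-1/2}$ requires polynomials of degree about $\log N$, and these resolve $Z$ to precision about $1/\log N$. Conversely, bounded confounding can produce any pattern of size $N^{-1/2}$ at that resolution. In terms of variance, the researcher is thus conditioning on a partition with about $(\log N)^p=e^R$ cells. A unit with entropy $H$ has about $e^H$ typical paths. If $H<R$, they fall in different cells and no variation in treatment remains. If $H>R$, many paths share each cell, and the cell says almost nothing more than the exposure does about the treatment in a typical period.

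\section{Conclusion}

With continuous aggregate shocks, the sufficient statistic leaves no overlap and the assignment model does not point identify treatment effects. The loss is nevertheless doubly exponentially small in the length of the panel. Order $\log\log N$ periods are necessary and sufficient for a doubly robust estimator to match one that observes the exposures.

The results have limits. They use the logistic form and bounded exposures. The powers of $T$ in our bounds are crude, so the thresholds should not be read as numerical advice for a given sample. With heterogeneous effects they concern a weighted average. Finally, when $T$ exceeds $(1+\epsilon)T^\star$ but every unit has entropy below $R$, we show only that the minimax risk is of larger order than $1/(NT)$ and at most $(\log N)^C/N$. Its exact order in that range remains open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

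Alon, N., M. Dietzfelbinger, P. B. Miltersen, E. Petrank and G. Tardos (1999). Linear hash functions. \emph{Journal of the ACM} 46.

Arkhangelsky, D. and G. W. Imbens (2022). Doubly robust identification for causal panel data models. \emph{Econometrics Journal} 25. arXiv:1909.09412.

Arkhangelsky, D., G. W. Imbens, L. Lei and X. Luo (2024). Design-robust two-way-fixed-effects regression for panel data. \emph{Quantitative Economics} 15.

Beyhum, J., G. Dhaene, C. Pakel and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80.

Chernozhukov, V., I. Fern\'andez-Val, J. Hahn and W. Newey (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81.

Dano, K., B. E. Honor\'e and M. Weidner (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

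Davezies, L., X. D'Haultf{\oe}uille and L. Laage (2021). Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879.

Dhaene, G. and M. Weidner (2023). Approximate functional differencing. arXiv:2301.13736.

Eckles, D., N. Ignatiadis, S. Wager and H. Wu (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Impagliazzo, R. and M. Naor (1996). Efficient cryptographic schemes provably as secure as subset sum. \emph{Journal of Cryptology} 9.

Karmarkar, N., R. M. Karp, G. S. Lueker and A. M. Odlyzko (1986). Probabilistic analysis of optimum partitioning. \emph{Journal of Applied Probability} 23.

Li, F., K. L. Morgan and A. M. Zaslavsky (2018). Balancing covariates via propensity score weighting. \emph{Journal of the American Statistical Association} 113.

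Reeves, G., J. Xu and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. \emph{Conference on Learning Theory}.

Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133.
\par}

\appendix
\section{Appendix}

We drop the unit index and write $W$, $Y$ and $e(\alpha)$ for $T$-vectors. Under Assumption \ref{as:des},
\begin{equation}\label{eq:lik}
\pi(w|\alpha)\equiv\pr(W=w|U)=\frac{\exp\{\theta^\top w+\alpha^\top S(w)\}}{D(\alpha)},\qquad D(\alpha)=\prod_t\bigl(1+e^{\theta_t+\alpha^\top x_t}\bigr).
\end{equation}
We have $1\le D\le e^{CT}$, $c\le e_t\le1-c$ and $\pi(w)\ge e^{-CT}$. Also $|S(w)|\le2T$ and $|S(w)-S(w')|\le2T$.

\subsection{Propositions}

\textbf{Proof of Proposition \ref{pr:none}.} For each nonzero $u\in\{-1,0,1\}^T$, the sum $\sum_tu_t\psi_t$ has a density, so it is almost surely nonzero. Hence $S$ is one-to-one. For each $w$ there is then a polynomial that is nonzero at $S(w)$ and vanishes at every other $S(w')$. After rescaling, Lemma \ref{lem:real} turns these polynomials into bounded functions $\ell_w$ with $\E[\ell_w(\alpha)|W=w']=\mathbf 1\{w=w'\}$. Lemma \ref{lem:equiv} gives $\Delta_T>0$. \qed

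\subsection{Dual representation}

The cone $\Gamma(q)$ is polyhedral. Its polar consists of the functions $g_t(w)-\zeta_t(w)w_t$ with $g\in\cG_K$ and $\zeta\ge0$. By Moreau's decomposition, the norm of the projection onto a closed convex cone equals the distance to its polar. Minimizing over $\zeta$ gives
\begin{equation}\label{eq:dual}
J(q)=\min_{g\in\cG_K}\sum_wq(w)\sum_t\bigl\{(1-w_t)g_t(w)^2+w_t(1-g_t(w))_+^2\bigr\}.
\end{equation}
In particular $J(q)\le T$. Let $[g]$ denote $g$ with every coordinate truncated to $[0,1]$. Comparing term by term,
\begin{equation}\label{eq:clip}
J(q)\ge\inf_{g\in\cG_K}\|w-[g]\|_q^2 .
\end{equation}

\subsection{Lemmas}

The first two lemmas show that $\cG_K$ approximates the confounding well and carries little information about the path.

\begin{lemma}\label{lem:approx}
Under Assumption \ref{as:des}, let $m(U)\in[-1,1]^T$. There is a $g\in\cG_K$ such that $|\E[m(U)|W=w]-g(w)|\le\beta_K$ for all $w$.
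\end{lemma}

\begin{proof}
By (\ref{eq:lik}), $\E[m_t(U)|W=w]=f_{t,n(w)}(Z(w))$, where
\[
f_{t,n}(z)=\frac{\E[m_t(U)e^{\alpha_1n+\alpha_2^\top z}/D(\alpha)]}{\E[e^{\alpha_1n+\alpha_2^\top z}/D(\alpha)]}.
\]
Let $z\in\mathbb C^p$ with $|\mathrm{Im}\,z|\le1/A$. The integrand in the denominator has argument in $[-1,1]$, so its real part is at least half its modulus. Thus $f_{t,n}$ is holomorphic and bounded by $2$ on this set.

The Bernstein ellipse with foci $\pm T$ and parameter $\rho=e^{c/T}$ has semi-minor axis $T\sinh(c/T)\le\sinh c$. For small $c$, the product of $p$ such ellipses lies in the set above. A function that is holomorphic and bounded by $1$ inside the ellipse has $k$th Chebyshev coefficient at most $2\rho^{-k}$ in modulus (Trefethen, 2013, Theorem 8.1). Applying this in each variable bounds the coefficients of $f_{t,n}$ on $[-T,T]^p$ by $2^{p+1}\rho^{-(k_1+\dots+k_p)}$. The terms of total degree above $K$ therefore sum to at most
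\[
2^{p+1}\rho^{-K/2}(1-\rho^{-1/2})^{-p}\le CT^pe^{-cK/T}.
\]
Taking the Euclidean norm over $t$ costs a factor $\sqrt T$.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $Q(w)=\lfloor KZ(w)\rfloor$, coordinatewise. For any shocks and any $g\in\cG_K$ there is a function $X$ on $\{0,1\}^T$, taking at most $M_K$ values, such that $X(w)$ determines both $Q(w)$ and a vector $\tilde g(w)\in[0,1]^T$ with $|\tilde g_t(w)-[g]_t(w)|\le1/T$ for all $t$.
\end{lemma}

\begin{proof}
Write $g$ as in (\ref{eq:G}), and consider the paths with $n(w)=n$. Add a constant in $[0,1/T)$ to each $h_{t,n}$, obtaining $h'_t$, so that at each of the finitely many points $z=Z(w)$ the $T^2$ numbers
\[
j/T-h'_t(z),\qquad 1\le j,t\le T,
\]
are distinct. Almost every choice of constants does this. Let $\tilde g_t(w)$ be $1/T$ times the number of $j$ with $j/T-h'_t(Z(w))\le a(w)$. It is within $1/T$ of $[g]_t(w)$. The vector $\tilde g(w)$ is determined by the ordering of the $T^2$ numbers and by the count of those that are at most $a(w)$.

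Choose $\epsilon>0$ so small that no coordinate of any $Z(w)$ lies in an interval $[j/K-\epsilon,j/K)$ with $j$ an integer. Let $P$ be the product of all pairwise differences of the $T^2$ polynomials above and of the affine functions $z_l-j/K+\epsilon$, for $l\le p$ and $|j|\le TK$. Then $P$ has degree at most $CT^4K$ and is nonzero at the points $Z(w)$ under consideration. The connected component of $\{P\ne0\}$ that contains $Z(w)$ determines the ordering and $Q(w)$.

For a real polynomial of degree at most $d$ in $p$ variables, $\{P\ne0\}$ has at most $6(2d)^p$ connected components (Warren, 1968, Theorem 2, with one polynomial). Let $X(w)$ record $n(w)$, the count and the component. It takes at most $(T+1)(T^2+1)\cdot6(CT^4K)^p\le M_K$ values.
\end{proof}

The remaining lemmas use Assumptions \ref{as:des} and \ref{as:cont}. The next two describe the spacing of the subset sums.

\begin{lemma}\label{lem:coll}
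Let $(W,W')$ be either (i) two independent draws from $\pi$, or (ii) two draws from $\pi(\cdot|\alpha)$, for a fixed $|\alpha|\le A$, that coincide on a fixed set of periods and are otherwise independent. Then for all $\eta>0$,
\[
\E_\psi\,\pr\bigl(W\ne W',\ |Z(W)-Z(W')|\le\eta\bigr)\le C\eta^p .
\]
\end{lemma}

\begin{proof}
Fix $w\ne w'$ and a period $t$ with $w_t\ne w'_t$. Let $q_\psi=\pr(W=w,W'=w')$. Changing $\psi_t$ alone changes $q_\psi$ by at most a constant factor, because $c\le e_t\le1-c$. Hence $q_\psi\le C\E_\psi[q_\psi|\psi_{-t}]$. Given $\psi_{-t}$, the event $|Z(w)-Z(w')|\le\eta$ confines $\psi_t$ to a ball of radius $\eta$. It follows that
\[
\E_\psi\bigl[q_\psi\mathbf 1\{|Z(w)-Z(w')|\le\eta\}\bigr]\le C\eta^p\,\E_\psi q_\psi .
\]
Summing over pairs gives the result.
\end{proof}

\begin{lemma}\label{lem:load}
Let $j=\lceil\sqrt T\rceil$ and $\eta=2^{-(T+2\sqrt T)/p}$. With probability at least $1-C(3/4)^T$, the points $Z(w)$ are at mutual distance at least $4^{-T}$, and each has fewer than $2^j$ of these points within distance $\eta$.
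\end{lemma}

\begin{proof}
For nonzero $u\in\{-1,0,1\}^T$, the probability that $|\sum_tu_t\psi_t|<4^{-T}$ is at most $C4^{-T}$. A union bound gives the first claim.

An affine subspace of dimension $k$ contains at most $2^k$ vertices of the cube, because it projects injectively onto some $k$ coordinates. If the second claim fails, there are therefore paths $w,w^1,\dots,w^j$ such that the differences $w^l-w$ are linearly independent and $|Z(w^l)-Z(w)|\le\eta$ for all $l$.

Fix a tuple with independent differences. Choose $j$ periods on which the matrix of differences has a nonzero minor. This minor is an integer, so it is at least one in absolute value. The conditional density of a shock given any subset of the others is at most $A$. By the chain rule, the $j$ chosen shocks have joint density at most $A^j$ given the rest, and so does the vector $(Z(w^l)-Z(w))_{l\le j}$. Thus the tuple satisfies the inequalities with probability at most $(C\eta^p)^j$. Summing over tuples gives $2^{T(j+1)}(C\eta^p)^j\le C^j2^{-T}\le C(3/4)^T$.
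\end{proof}

The next three lemmas construct confounding with a prescribed pattern. For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

\begin{lemma}\label{lem:real}
For each $d\ge2$ there is a positive function $r_d$ on $\mathbb R^{p+1}$ such that $\log r_d$ is $2A$-Lipschitz, $|\log r_d(S(w))|\le CT$, and the following holds. For every polynomial $P$ of degree at most $d$ there is a function $m$ with
\[
\E[m(\alpha)|W=w]=P(S(w))\,r_d(S(w)),\qquad \sup|m|\le e^{CT+Cd\log d}\|P\|_1 .
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of the average of $d+2$ independent uniform draws from the cube in Assumption \ref{as:cont}. It is supported on the cube and is $d$ times continuously differentiable. Each derivative can be placed on a separate one-dimensional uniform factor, where it gives a signed measure of total variation $A(d+2)$. Hence all derivatives of order at most $d$ are bounded by $\{A(d+2)\}^{d+p+1}$.

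Let $F'$ be the density of $F$. Set $m=D\cdot P(-\partial)\varphi/F'$ on the cube and $m=0$ elsewhere. The bound on $m$ follows. By (\ref{eq:lik}) and integration by parts, the conditional mean has the stated form, with
\[
r_d(s)=\int e^{\alpha^\top s}\varphi(\alpha)\,d\alpha\Big/\int e^{\alpha^\top s}D(\alpha)^{-1}dF(\alpha).
\]
The gradient of $\log r_d$ is a difference of two means of $\alpha$, so its norm is at most $2A$. Finally, $1\le r_d(0)\le e^{CT}$.
\end{proof}

\begin{lemma}\label{lem:peak}
Let $0<\eta\le1$ and $\nu\ge1$. Fix a path $w$ and a set $\cN$ of fewer than $\nu$ paths $w'$, each with $|S(w')-S(w)|\ge4^{-T}$. There is a function $m_w$ with $\sup|m_w|\le e^{Cd\log d}$, where $d=\lceil CT^2\nu/\eta\rceil$, such that $\Pi(w,w')\equiv\E[m_w(\alpha)|W=w']$ satisfies:

(i) $\Pi(w,w)=1$, and $\Pi(w,w')=0$ for $w'\in\cN$;

(ii) $|\Pi(w,w')|\le4^{-T}$ if $|S(w')-S(w)|>\eta$;

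(iii) $|\Pi(w,w')|\le C$ for all $w'$ if $\cN$ is empty.
\end{lemma}

\begin{proof}
Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k=\lceil C_1T^2\nu/\eta\rceil$, and define
\[
\kappa(s)=\mathsf T_k\Bigl(1+\frac{\eta^2-|s-S(w)|^2}{4T^2}\Bigr)\Big/\mathsf T_k\Bigl(1+\frac{\eta^2}{4T^2}\Bigr).
\]
Then $\kappa(S(w))=1$, and $0<\kappa\le1$ within distance $\eta$ of $S(w)$. At distances between $\eta$ and $2T$ the numerator lies in $[-1,1]$. Since $\mathsf T_k(1+u^2)\ge(1+u)^k/2\ge2^{ku-1}$ for $u\in[0,1]$, at those distances $|\kappa|\le2^{1-C_1T\nu/2}$. Apply Lemma \ref{lem:real} to
\[
P(s)=\frac{\kappa(s)}{r_d(S(w))}\prod_{w'\in\cN}\frac{|s-S(w')|^2}{|S(w)-S(w')|^2},
\]
with the constant in $d$ chosen so that $d\ge2k+2\nu$.

Claim (i) is immediate. At the points $S(w')$, the product and the ratio $r_d(S(w'))/r_d(S(w))$ are together at most $e^{CT\nu}$, with $C$ free of $C_1$. Taking $C_1$ large gives (ii). Within distance $\eta$ the ratio is at most $e^{2A}$, which gives (iii). Finally, $\|\mathsf T_k\|_1\le3^k$, and the quadratic inside $\kappa$ has bounded norm. Hence $\|P\|_1\le C^ke^{CT\nu}\le e^{Cd}$, which gives the bound on $m_w$.
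\end{proof}

\begin{lemma}\label{lem:equiv}
Suppose that $\E[\ell_w(\alpha)|W=w']=\mathbf 1\{w=w'\}$ for all $w,w'$, and that $\sum_w|\ell_w|\le L$ with $L\ge1$. Then $\Delta_T\ge\min(1,\sigma)/(4TL)$.
\end{lemma}

\begin{proof}
Let $\tau=\min(1,\sigma)/(4TL)$, and let $\xi$ be the density of $T$ independent centered Laplace variables with variance $\sigma^2$. Then $|\log\xi(y+\tau w)-\log\xi(y)|\le\sqrt2\tau T/\sigma$, so $|\xi(y+\tau w)-\xi(y)|\le\xi(y)/L$. Take $U=\alpha$, and give $Y(0)$ the following density conditional on $(\alpha,W)$:
\[
\xi(y)+\sum_w\ell_w(\alpha)\{\xi(y+\tau w)-\xi(y)\}.
\]
This function is nonnegative, integrates to one and does not depend on $W$. Its mean is $-\tau\sum_w\ell_w(\alpha)w\in[-1,1]^T$. Set $Y_t(1)=Y_t(0)+\tau$. Given $W=w$, the density of $Y(0)$ is $\xi(y+\tau w)$, so $Y=Y(0)+\tau w$ has density $\xi$. The same observed distribution arises with a zero effect and with $Y(0)\sim\xi$ independent of $(\alpha,W)$. Both models belong to $\cP$.
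\end{proof}

The last three lemmas are in the setting of Theorem \ref{th:main}.

\begin{lemma}\label{lem:window}
$\omega\equiv\pr(|H(\alpha)-R|\le T^{3/4})\to0$, uniformly over the shocks.
\end{lemma}

\begin{proof}
Take any choice of shocks for each $T$. Every subsequence has a further subsequence along which $R/T$ converges to some $\rho\in[0,1]$ and the empirical distribution of $(\theta_t,\psi_t)$ converges weakly. Along it, $H(\alpha)/T$ converges pointwise to a function $\bar h(\alpha)$. This function is an average, over a compact set of $(\theta,x)$, of $\log(1+e^u)-ue^u/(1+e^u)$ at $u=\theta+\alpha^\top x$. The integrand is holomorphic in a strip around the real line, so $\bar h$ is real analytic on $\mathbb R^{p+1}$. It is positive and tends to zero as $\alpha_1\to\infty$, so it is not constant. Its level sets therefore have Lebesgue measure zero. By Fatou's lemma, $\limsup\omega\le F(\bar h=\rho)=0$.
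\end{proof}

\begin{lemma}\label{lem:info}
$J(\pi)/T\ge\cI-o_p(1)$.
\end{lemma}

\begin{proof}
Fix $g\in\cG_K$, and let $X=X(W)$, $Q=Q(W)$ and $\tilde g$ be as in Lemma \ref{lem:comp}. Then
\begin{equation}\label{eq:mmse}
\|w-[g]\|_\pi^2\ge\|w-\tilde g\|_\pi^2-2\ge\sum_t\E\,\Var(W_t|X,\alpha)-2 .
\end{equation}
Fix $\alpha$ with $H(\alpha)>R+T^{3/4}$. Write $\E_\alpha$, $\Ent$ and $\MI$ for expectation, entropy and mutual information under $\pi(\cdot|\alpha)$. The variance decomposition and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
\E_\alpha\Var(W_t|X,\alpha)\ge e_t(1-e_t)-\tfrac12\MI(W_t;X).
\end{equation}
Partition the periods into at most $CT^{1/4}$ fixed blocks of size at most $T^{3/4}$, and let $B$ be one block. The $W_t$ are independent and $Q$ is a function of $X$, so
\begin{equation}\label{eq:block}
\sum_{t\in B}\MI(W_t;X)\le\MI(W_B;X)=\Ent(X)-\Ent(X|W_B)\le\log M_K-\Ent(Q|W_B).
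\end{equation}
Here $\log M_K\le R+C\log T$. The right side of (\ref{eq:block}) does not depend on $g$.

Let $W'$ agree with $W$ on $B$ and be redrawn independently in the other periods. Define $\iota$ and $\chi_B$ by
\[
e^{-\iota}=\pr(W'=W|W,\alpha),\qquad \chi_B=\pr(W'\ne W,\ Q(W')=Q(W)|W,\alpha).
\]
Then $\Ent(Q|W_B)=-\E_\alpha\log(e^{-\iota}+\chi_B)$. Since $\log(e^x+y)\le x_++y$ for $y\ge0$,
\[
R-\Ent(Q|W_B)\le\E_\alpha(R-\iota)_++e^R\,\E_\alpha\chi_B .
\]
The variable $\iota$ is a sum of independent bounded terms, one for each period outside $B$. Its mean is at least $H(\alpha)-|B|\log2>R$. Hence $\E_\alpha(R-\iota)_+\le C\sqrt T$. Summing (\ref{eq:block}) over blocks,
\[
\sum_t\MI(W_t;X)\le CT^{3/4}+e^R\sum_B\E_\alpha\chi_B .
\]

Insert this in (\ref{eq:pinsker}), integrate over $\{H(\alpha)>R+T^{3/4}\}$, and use (\ref{eq:mmse}) and (\ref{eq:clip}). With $\chi_B\ge0$ defined by the same formula for all $\alpha$, we obtain
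\[
J(\pi)\ge T(\cI-\omega)-CT^{3/4}-e^R\sum_B\E\chi_B .
\]
The equality $Q(W')=Q(W)$ implies $|Z(W')-Z(W)|\le\sqrt p/K$. By Lemma \ref{lem:coll}, $\E_\psi\E\chi_B\le CK^{-p}\le Ce^{-R}$. The last term in the display is thus $O_p(T^{1/4})$. Lemma \ref{lem:window} completes the proof.
\end{proof}

\begin{lemma}\label{lem:least}
Let $\gamma^\circ=\{W-e(\alpha)\}\mathbf 1\{H(\alpha)>R\}$. There is a function $m^\star(\alpha)\in\mathbb R^T$, with $\sup|m^\star|\le N^{o(1)}$ uniformly over the shocks, such that $\bar b(w)\equiv w-\E[m^\star(\alpha)|W=w]$ satisfies
\[
\E|\bar b(W)-\gamma^\circ|^2=o_p(T),\qquad\|\bar b\|_\pi^2=T\{\cI+o_p(1)\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two estimates.} Let $\bar e(w)=\E[e(\alpha)|W=w]$. We claim that
\begin{equation}\label{eq:two}
\E|e(\alpha)-\bar e(W)|^2\le C\log T,\qquad\E|\log\pi(W)+H(\alpha)|\le C\sqrt T .
\end{equation}
Let $q_0$ be the average of $\pi(\cdot|a)$ over a $1/T$-net of $\{|a|\le A\}$ with at most $CT^{p+1}$ points. The function $\log\pi(w|\alpha)$ is $2T$-Lipschitz in $\alpha$, so $\pi(w|\alpha)\le CT^{p+1}q_0(w)$. Put $\Lambda=\log\{\pi(W|\alpha)/\pi(W)\}$. Then
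\[
\E\Lambda\le\E\log\{\pi(W|\alpha)/q_0(W)\}\le C\log T .
\]
By the chain rule and Pinsker's inequality,
\[
\E\Lambda\ge2\sum_t\E\{e_t(\alpha)-\pr(W_t=1|W_1,\dots,W_{t-1})\}^2\ge2\,\E|e(\alpha)-\bar e(W)|^2,
\]
where the last step holds because $\bar e$ is the best predictor based on $W$. This proves the first claim. Next, $\E|\Lambda|\le\E\Lambda+2\E e^{-\Lambda}=\E\Lambda+2$. Given $\alpha$, the variable $-\log\pi(W|\alpha)$ has mean $H(\alpha)$ and variance at most $CT$. These two facts give the second claim.

Let $\cL=\{w:-\log\pi(w)\le R-\sqrt T\}$ be the set of likely paths. By (\ref{eq:two}) and Markov's inequality, $\mathbf 1\{W\notin\cL\}$ and $\mathbf 1\{H(\alpha)>R\}$ differ with probability at most $\omega+CT^{-1/4}$. Therefore
\begin{equation}\label{eq:step1}
\E\bigl|\{W-\bar e(W)\}\mathbf 1\{W\notin\cL\}-\gamma^\circ\bigr|^2=o(T).
\end{equation}
Since $\E|\gamma^\circ|^2=T\cI$, the second assertion of the lemma follows from the first. If $R<\sqrt T$, then $\cL$ is empty and $m^\star=e$ suffices.

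\emph{Step 2: construction when $R\ge\sqrt T$.} Set $\eta=T^4/\log N$, which is at most one for large $T$. Call a path $w'$ crowded if some other path $w\in\cL$ has $|S(w)-S(w')|\le2\eta$. Let $\cC$ be the set of crowded paths. Because $\mathbf 1\{w\in\cL\}\le e^{R-\sqrt T}\pi(w)$, Lemma \ref{lem:coll} gives
\begin{equation}\label{eq:crowd}
\E_\psi\,\pi(\cC)\le Ce^{R-\sqrt T}\eta^p=CT^{4p}e^{-\sqrt T}\to0 .
\end{equation}
Take $m_w$ from Lemma \ref{lem:peak}, with $\nu=1$ and $\cN$ empty, and define
\[
m^\star(\alpha)=e(\alpha)+\sum_{w\in\cL\setminus\cC}\{w-\bar e(w)\}\,m_w(\alpha).
\]
Here $d\le C\log N/T^2$ and $\log d\le C+R\le CT$, so $d\log d=o(\log N)$. The sum has at most $2^T=N^{o(1)}$ terms. Hence $\sup|m^\star|\le N^{o(1)}$.

If $w'\notin\cC$, parts (i) and (ii) of Lemma \ref{lem:peak} give
\[
\bigl|\bar b(w')-\{w'-\bar e(w')\}\mathbf 1\{w'\notin\cL\}\bigr|\le\sqrt T\,2^{-T}.
\]
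For any $w'$, at most one $w\in\cL\setminus\cC$ has $|S(w)-S(w')|\le\eta$, since two such paths would both be crowded. Parts (ii) and (iii) then give $|\bar b(w')|\le C\sqrt T$. Combining these bounds with (\ref{eq:step1}) and (\ref{eq:crowd}) proves the lemma.
\end{proof}

\subsection{Theorems}

\textbf{Proof of Theorem \ref{th:dr}.} (a) Fix $g\in\cG_K$ and apply Lemma \ref{lem:comp}. If $|w-[g](w)|<1/4$, then every coordinate of $\tilde g(w)$ is at distance less than $1/4+1/T\le1/2$ from the corresponding coordinate of $w$. Rounding then recovers $w$ from $X(w)$, so there are at most $M_K$ such paths. Every other path has $|w-[g](w)|^2\ge1/16$. Now use (\ref{eq:clip}).

(b) Let $f(w)=\E[Y(0)|W=w]$, which equals $\E[\E[Y(0)|U]|W=w]$ by Assumption \ref{as:unc}. Conditional on all the paths, $\hat\tau-\tau_{\rm cond}$ has mean $\langle\gamma^{\hat\pi},f\rangle_{\hat\pi}/J(\hat\pi)$ and variance at most $\sigma^2/\{NJ(\hat\pi)\}$. Under Assumption \ref{as:out}, $f\in\cG_K$ and the mean is zero. Under Assumption \ref{as:des}, subtract from $f$ the function $g$ of Lemma \ref{lem:approx}. The Cauchy--Schwarz inequality bounds the absolute mean by $\beta_K/\sqrt{J(\hat\pi)}$. \qed

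\medskip\noindent
\textbf{Proof of Theorem \ref{th:id}.} (a) Since $M_K<2^T$, Theorem \ref{th:dr}(a) gives $J(\pi)\ge\min_w\pi(w)/16\ge e^{-CT}$. Also $K\ge c2^{T/p}/T^7$. As in the previous proof, the absolute bias is at most
\[
\beta_K/\sqrt{J(\pi)}\le\exp\bigl(CT-c2^{T/p}/T^8\bigr),
\]
which gives the stated bound for $T\ge C$. Two observationally equivalent members of $\cP$ have the same value of $\E[\gamma(W)^\top Y]$. Their effects therefore differ by at most twice this bound.

(b) Work on the event of Lemma \ref{lem:load}, with $j$ and $\eta$ as defined there. For each $w$ apply Lemma \ref{lem:peak}, with $\nu=2^j$ and with $\cN$ the set of other paths satisfying $|S(w')-S(w)|\le\eta$. The resulting $2^T\times2^T$ matrix $\Pi$ has unit diagonal, and its other entries are at most $4^{-T}$ in absolute value. It is therefore invertible, and the absolute row sums of $\Pi^{-1}$ are at most $2$. The functions $\ell_w=\sum_{w'}\Pi^{-1}(w,w')m_{w'}$ satisfy the hypothesis of Lemma \ref{lem:equiv} with $L=2^{T+1}e^{Cd\log d}$. Since $d\le2^{T/p+C\sqrt T}$, the result follows. \qed

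\medskip\noindent
\textbf{Proof of Theorem \ref{th:thr}.} (a) An estimator has the same distribution under two observationally equivalent models, so $\cR^\star\ge\Delta_T^2/4$. By Theorem \ref{th:id}(b), $\log(1/\Delta_T)\le(\log N)^{1-\epsilon+o(1)}$ with probability approaching one.

(b) We first derive a bound that holds whenever $T\to\infty$ and $T=o(\log N)$. Because $\pi(w)\ge e^{-CT}=N^{-o(1)}$, the Chernoff bound and a union bound show that the event
\begin{equation}\label{eq:event}
\max_w|\hat\pi(w)/\pi(w)-1|\le N^{-1/4}
\end{equation}
fails with probability at most $\exp(-N^{1/3})$ for large $N$. On this event, (\ref{eq:dual}) gives $J(\hat\pi)=\{1+O(N^{-1/4})\}J(\pi)$. Our choice of $K$ gives $N\beta_K^2\to0$. By Theorem \ref{th:dr}(b), truncation, and $J(\pi)\le T$,
\begin{equation}\label{eq:upper}
\cR(\hat\tau)\le\{1+o(1)\}\frac{\sigma^2}{NJ(\pi)},
\end{equation}
uniformly over the shocks. If $T\ge(1+\epsilon)T^\star$, then $M_K\le CT^{6p+3}(\log N)^p<2^T$ for large $N$. Theorem \ref{th:dr}(a) then gives $J(\pi)\ge e^{-CT}$. \qed

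\medskip\noindent
\textbf{Proof of Theorem \ref{th:main}.} \emph{Attainment.} By (\ref{eq:upper}) and Lemma \ref{lem:info},
\[
\frac{\sigma^2}{NT\,\cR^\star}\ge\frac{\sigma^2}{NT\,\cR(\hat\tau)}\ge\cI-o_p(1).
\]

\emph{Converse.} Take $m^\star$ from Lemma \ref{lem:least} and let $b=W-m^\star(\alpha)$, so that $\E[b|W]=\bar b$. Let $L=N^{o(1)}$ be a nonrandom bound on $|b|$ and $|m^\star|$. Put $\delta=N^{-1/4}$ and $\tilde\sigma^2=\sigma^2-\delta^2L^2=\sigma^2-o(1)$. For $|\tau|\le\delta$, consider the model with $U=\alpha$, constant effect $\tau$, and
\[
Y(0)=-\tau m^\star(\alpha)+\varepsilon,\qquad\text{so that}\qquad Y=\tau b+\varepsilon .
\]
Here the $\varepsilon_t$ are independent normal variables with mean zero and variance $\tilde\sigma^2$, independent of $(\alpha,W)$. For large $N$ we have $\delta L\le1$, and these models belong to $\cP$.

Let $\hat b=\E[b|Y,W]$. The score for $\tau$ from one observation $(Y,W)$, multiplied by $\tilde\sigma^2$, is
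\begin{equation}\label{eq:score}
\E[b^\top(Y-\tau b)|Y,W]=\bar b^\top\varepsilon+(\hat b-\bar b)^\top Y+\tau\bar b^\top b-\tau\E\bigl[|b|^2\big|Y,W\bigr].
\end{equation}
The law of $b$ given $(Y,W)$ is its law given $W$, reweighted in proportion to $e^{u(b)}$, where $u(b)=(\tau b^\top Y-\tau^2|b|^2/2)/\tilde\sigma^2$. Under the reweighting $e^{su(b)}$, the derivative in $s\in[0,1]$ of the mean of $b$ is the covariance of $b$ and $u(b)$. Therefore
\[
|\hat b-\bar b|\le L\sup_{|b|\le L}|u(b)|\le C\delta L^2(1+|Y|).
\]
The last three terms of (\ref{eq:score}) are thus at most $C\delta L^2(1+|\varepsilon|^2)$ in absolute value. Their root mean square is at most $C\delta L^2T=o(1)$. It follows that the Fisher information of one observation is at most $\tilde\sigma^{-2}\{\|\bar b\|_\pi+o(1)\}^2$, uniformly in $|\tau|\le\delta$.

The van Trees inequality (Gill and Levit, 1995) states that, in a smooth one-parameter model, the Bayes mean squared error is at least the reciprocal of the sum of the prior-averaged Fisher information of the sample and the Fisher information of the prior. The prior density must be absolutely continuous and vanish at the endpoints. Our model is a Gaussian location mixture with bounded $b$, so it is smooth. The squared-cosine prior on $[-\delta,\delta]$ has information less than $10/\delta^2$. Hence
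\[
1/\cR^\star\le N\tilde\sigma^{-2}\{\|\bar b\|_\pi+o(1)\}^2+10\sqrt N .
\]
Lemma \ref{lem:least} now gives $\sigma^2/(NT\cR^\star)\le\cI+o_p(1)$, which proves (\ref{eq:main}).

If $\alpha$ is observed, use the same submodel with $m^\star=e$. The score is then $b^\top\varepsilon/\tilde\sigma^2$ and the information is $T\,\E v(\alpha)/\tilde\sigma^2$. This gives the bound for observed exposures stated after the theorem.

\emph{Weights.} Lemma \ref{lem:approx}, applied to $m^\star/L$, gives a $g^\star\in\cG_K$ such that $|w-g^\star(w)-\bar b(w)|\le L\beta_K=o(1)$ for all $w$. Since $\gamma^{\hat\pi}$ is orthogonal to $g^\star$, we have $\langle\gamma^{\hat\pi},w-g^\star\rangle_{\hat\pi}=J(\hat\pi)$. Consequently
\[
\|\gamma^{\hat\pi}-(w-g^\star)\|_{\hat\pi}^2=\|w-g^\star\|_{\hat\pi}^2-J(\hat\pi).
\]
On the event (\ref{eq:event}), the first term on the right is $T\{\cI+o_p(1)\}$ by Lemma \ref{lem:least}, and $J(\hat\pi)\ge T\{\cI-o_p(1)\}$ by Lemma \ref{lem:info}. Hence $\|\gamma^{\hat\pi}-\bar b\|_{\hat\pi}^2=o_p(T)$. By Lemma \ref{lem:least} and Markov's inequality, $N^{-1}\sum_i|\bar b(\uW_i)-\gamma_i^\circ|^2=o_p(T)$. These two bounds give (\ref{eq:weights}). \qed

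\end{document}
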